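# The Entropy Threshold under Weak Confounding via Data Processing

Claude

*Autonomous unpublished manuscript*

## Abstract

A bound on the entropy of an unobserved confounder can narrow the range of a causal effect. Jiang, Wei and Kocaoglu (2023) turned this information into a convex program. Their main theorem determines the entropy threshold below which the program improves on the Tian-Pearl bounds, provided that the treatment or the outcome is binary. In this paper, we give a short proof of that theorem. Two applications of the data processing inequality show that the program has the same values as a program on two binary variables, and convexity then gives the threshold. The proof needs no differentiation, no expansion of entropies, and no case analysis on the number of states. It also removes the assumption that one variable is binary.

## 1 Introduction

When a treatment and an outcome share an unobserved cause, observational data generally confine the causal effect only to an interval. Without further assumptions, this interval is the one described by Manski (1990) and by Tian and Pearl (2000). It can be wide, so it is natural to ask what knowledge of the confounder would shorten it.

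Li and Pearl (2022) and Zhang (2024) studied the case where the marginal distribution of the confounder is known. Jiang et al. (2023) assumed only that its entropy is at most $\theta$, and bounded the effect by a convex program. Jiang and Kocaoglu (2024) carried this approach over to instrumental variables, and Maringgele (2025) to counterfactual queries. Jung and Kang (2026) derived information-theoretic bounds from the propensity score alone.

We are concerned with the threshold theorem in Section 4 of Jiang et al. (2023), which says how small $\theta$ must be for their program to be useful. The only earlier proof we know is the original one, in their Appendices C–F. It rests on three lemmas and treats binary treatments and binary outcomes separately. The case where neither variable is binary is left there as future work.

Our proof merges states and then splits them again. The underlying principle is classical: passing to a statistic cannot increase information, and a sufficient statistic loses none (Kullback and Leibler, 1951). In causal inference, Miklin et al. (2021) combined grouping with data processing to bound the information cost of violating an instrumental inequality. Shu and Li (2026) merged response types to reduce linear programs for probabilities of causation. Two ingredients come from Jiang et al. (2023) themselves: the auxiliary binary pair, and the proportional form of our splitting rule, which they obtained by calculus in a special case. None of their results is assumed in our proof.

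This paper contributes the following:

- We prove the threshold theorem using only data processing and two other textbook properties of information measures.
- We show, by the same argument, that the theorem holds for any finite numbers of treatment and outcome states.
- We reduce the program to a problem in one real variable, for every $\theta$.

## 2 Background and Notation

**Notations.** The treatment $X$ has finitely many states $x_j$, and states of probability zero are discarded. The outcome $Y$ has finitely many states $y_i$, at least two. We fix a query $P(y_p\mid do(x_q))$ and write

$$a=P(x_q),\qquad r=P(y_p\mid x_q).$$

Logarithms are in base 2, terms with zero weight are zero, and $h$ is the binary entropy function.

**Causal model.** The graph has edges $Z\to X$, $Z\to Y$ and $X\to Y$, where $Z$ is unobserved. The counterfactual outcome $Y_{x_q}$ is independent of $X$ given $Z$, and it equals $Y$ when $X=x_q$. The causal effect is $P(Y_{x_q}=y_p)$. Its Tian-Pearl bounds are $ar$ and $ar+1-a$.

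**Mutual information.** We use three facts about variables with finitely many states (Cover and Thomas, 2006, Theorems 2.8.1, 2.7.4 and 2.6.3).

1. *Data processing.* If $A\to B\to C\to E$ is a Markov chain, then $I(A;E)\le I(B;C)$. This is the usual three-variable inequality, applied at each end.
2. *Convexity.* For fixed $P(A)$, the information $I(A;B)$ is convex in $P(B\mid A)$.
3. *Nonnegativity.* Relative entropy satisfies $D(P\,\|\,Q)\ge0$, with equality when $P=Q$.

**The binary pair.** For $t\in[0,1]$, the *binary pair with parameter $t$* is the pair $(U,V)$ with

$$P(u_0)=a,\qquad P(v_0\mid u_0)=r,\qquad P(v_0\mid u_1)=t.$$

For this pair, put

$$s(t)=P(v_0)=ar+(1-a)t,\qquad g(t)=I(U;V)=h(s(t))-a\,h(r)-(1-a)\,h(t).$$

Thus the Tian-Pearl bounds are $s(0)$ and $s(1)$. The function $g$ is continuous, satisfies $g(r)=0$, and is convex by Fact 2.

## 3 Bounds from the Entropy Constraint

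For $\theta\ge0$, the bounds LB and UB in Theorem 3.2 of Jiang et al. (2023) are the minimum and maximum of the objective $\sum_j b_{pj}P(x_j)$ subject to

$$\sum_{i,j}b_{ij}P(x_j)=1,\qquad b_{iq}=P(y_i\mid x_q)\ \ \forall i,\qquad 0\le b_{ij}\le1\ \ \forall i,j, \tag{1}$$

$$J(b):=\sum_{i,j}b_{ij}P(x_j)\log\frac{b_{ij}}{\sum_k b_{ik}P(x_k)}\le\theta. \tag{2}$$

A matrix $b$ satisfying (1) defines a pair $(X',W)$ by $P(X'=x_j,W=y_i)=b_{ij}P(x_j)$. The objective is then $P(W=y_p)$. Substituting $b_{ij}=P(W=y_i\mid X'=x_j)\,P(X'=x_j)/P(x_j)$ in the numerator of (2) gives

$$J(b)=I(X';W)+D(P_{X'}\,\|\,P_X)\ \ge\ I(X';W). \tag{3}$$

Equality holds if each column of $b$ sums to one, since $X'$ then has the law of $X$. This is the intended case, although (1) normalizes only the total mass. Our proofs are valid whether or not column normalization is added to (1).

The reason these bounds are valid is due to Jiang et al. (2023). If $H(Z)\le\theta$, the true matrix $b_{ij}=P(Y_{x_q}=y_i\mid x_j)$ satisfies (1), and data processing gives $J(b)=I(X;Y_{x_q})\le H(Z)\le\theta$. The objective at this matrix is the causal effect, which therefore lies in $[\mathrm{LB},\mathrm{UB}]$.

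## 4 Condition for Improving the Tian-Pearl Bounds

**Definition 4.1.** The bounds are *tighter* than the Tian-Pearl bounds if $\mathrm{LB}>s(0)$ or $\mathrm{UB}<s(1)$. The *entropy threshold* is the supremum of the $\theta\ge0$ for which they are tighter, and is zero if there is no such $\theta$.

Jiang et al. (2023) speak of the greatest such $\theta$. This has to be read as a supremum, because the improvement disappears at the threshold itself.

The query distinguishes only $x_q$ from the other treatments and $y_p$ from the other outcomes. The next lemma shows that the program needs no finer information.

**Lemma 4.2.** *For every $\theta\ge0$, the set of objective values allowed by (1) and (2) is $\{s(t):t\in[0,1],\ g(t)\le\theta\}$.*

The threshold can be read off from this description. The proofs of the lemma and the theorem are in Appendices A and B.

**Theorem 4.3.** *Let $X$ and $Y$ have any finite numbers of states. Let $\theta^*=\max I(U;V)$, where the maximum is over all binary $(U,V)$ with $P(u_0)=P(x_q)$ and $P(v_0\mid u_0)=P(y_p\mid x_q)$. For $\theta\ge0$, the bounds on $P(y_p\mid do(x_q))$ are tighter than the Tian-Pearl bounds if and only if $\theta<\theta^*$. In particular, the entropy threshold is $\theta^*$.*

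When $X$ or $Y$ is binary, this is the theorem of Jiang et al. (2023). The proof also separates the two ends of the interval:

$$\mathrm{LB}>s(0)\iff\theta<g(0)=h(ar)-a\,h(r),$$

$$\mathrm{UB}<s(1)\iff\theta<g(1)=h(a(1-r))-a\,h(r).$$

The threshold $\theta^*$ is the larger of these two numbers.

Lemma 4.2 also describes the bounds below the threshold. The set $\{t:g(t)\le\theta\}$ is a closed interval containing $r$, and LB and UB are the values of $s$ at its endpoints. Both can therefore be computed by bisection from $a$, $r$ and $\theta$ alone. For $a<1$, the variables $U$ and $V$ are independent only at $t=r$, so this is the only zero of $g$. Hence the intervals shrink to $\{r\}$ as $\theta\to0$, and both bounds converge to $s(r)=P(y_p\mid x_q)$.

## 5 Example and Comparison

### 5.1 An Example from the INSURANCE Dataset

For one query on this dataset, Jiang et al. (2023) report $H(Z)=0.092$ and the Tian-Pearl interval $[0.000,0.249]$. Up to rounding, this means $a=0.751$ and $r=0$, so

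$$g(t)=h(0.249\,t)-0.249\,h(t).$$

Since $g(0)=0$ and $g(1)\approx0.81$, only the upper bound improves. Solving $g(t)=0.092$ gives $t\approx0.175$ and $\mathrm{UB}\approx0.044$. This agrees with the interval $[0.000,0.044]$ that they computed from the full program.

### 5.2 Comparison with the Original Proof

The original proof computes the least mutual information compatible with each Tian-Pearl endpoint, once for binary $Y$ and once for binary $X$. The lower endpoint for binary $X$ takes the most work. There the mutual information is expanded by the grouping rule and differentiated over a face of the simplex to locate the minimizer. Then $H(Y_x)$ and $H(Y_x\mid X)$ are expanded again at the minimizer, and their difference is matched with the formula for the binary pair.

In our proof, merging shows that no matrix costs less information than its binary pair. Splitting produces a matrix that costs no more. These two inequalities replace both the minimization and the evaluation of the minimum. They apply to both endpoints and all numbers of states at once.

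## 6 Conclusion

For a single causal query, the entropy-constrained program is equivalent to a program on two binary variables. This gives a short proof of the threshold theorem and extends it to all finite treatments and outcomes. Like the original theorem, the result concerns the bounds computed by the program. We do not claim that those bounds are attained by a causal model with $H(Z)\le\theta$, which is a stronger requirement than (2).

## References

Cover, T. M. and Thomas, J. A. *Elements of Information Theory*. Second edition, Wiley, 2006.

Jiang, Z. and Kocaoglu, M. Conditional common entropy for instrumental variable testing and partial identification. *ICML*, PMLR 235:21824–21843, 2024.

Jiang, Z., Wei, L., and Kocaoglu, M. Approximate causal effect identification under weak confounding. *ICML*, PMLR 202:15125–15143, 2023. arXiv:2306.13242.

Jung, Y. and Kang, B. Information-theoretic causal bounds under unmeasured confounding. arXiv:2601.17160, 2026.

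Kullback, S. and Leibler, R. A. On information and sufficiency. *Annals of Mathematical Statistics*, 22(1):79–86, 1951.

Li, A. and Pearl, J. Bounds on causal effects and application to high dimensional data. *AAAI*, 2022.

Manski, C. F. Nonparametric bounds on treatment effects. *American Economic Review*, 80(2):319–323, 1990.

Maringgele, T. A. Bounding causal effects and counterfactuals. Bachelor's thesis, Technical University of Munich, 2025. arXiv:2508.13607.

Miklin, N., Gachechiladze, M., Moreno, G., and Chaves, R. Causal inference with imperfect instrumental variables. arXiv:2111.03029, 2021.

Shu, X. and Li, A. Unified sharp bounds on probabilities of causation. arXiv:2610.27398, 2026.

Tian, J. and Pearl, J. Probabilities of causation: Bounds and identification. *Annals of Mathematics and Artificial Intelligence*, 28:287–313, 2000.

Zhang, Z. Tight partial identification of causal effects with marginal distribution of unmeasured confounders. *ICML*, PMLR 235:58510–58562, 2024.

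## A Proof of Lemma 4.2

**Lemma 4.2 (restated).** *The set of objective values allowed by (1) and (2) is $\{s(t):t\in[0,1],\ g(t)\le\theta\}$.*

*Proof.* **Merging.** Let $b$ be feasible, with associated pair $(X',W)$. Set $U=u_0$ exactly when $X'=x_q$, and $V=v_0$ exactly when $W=y_p$. The constraint on column $q$ gives $P(u_0)=a$ and $P(v_0\mid u_0)=r$, so $(U,V)$ is the binary pair with some parameter $t$. The objective is $P(v_0)=s(t)$. Data processing along $U\to X'\to W\to V$, followed by (3), gives

$$g(t)=I(U;V)\le I(X';W)\le J(b)\le\theta.$$

**Splitting.** Let $g(t)\le\theta$. Starting from $X\sim P(X)$, generate a Markov chain $X\to U\to V\to W$ as follows.

1. Set $U=u_0$ exactly when $X=x_q$.
2. Draw $V$ given $U$ as in the binary pair with parameter $t$.
3. If $V=v_0$, set $W=y_p$. Otherwise draw $W$ from $P(Y\mid x_q,\,Y\ne y_p)$. (If $r=1$, use any fixed state other than $y_p$ in place of this draw.)

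Put $b_{ij}=P(W=y_i\mid X=x_j)$. Given $X=x_q$, we have $V=v_0$ with probability $r$, so $W$ has law $P(Y\mid x_q)$. Hence $b$ satisfies (1). Its objective is $P(W=y_p)=P(v_0)=s(t)$. Its columns sum to one, so equality holds in (3), and data processing gives

$$J(b)=I(X;W)\le I(U;V)=g(t)\le\theta.\qquad\blacksquare$$

## B Proof of Theorem 4.3

**Theorem 4.3 (restated).** *For $\theta\ge0$, the bounds are tighter than the Tian-Pearl bounds if and only if $\theta<\theta^*=\max_{t\in[0,1]}g(t)$.*

*Proof.* By Lemma 4.2, LB and UB are the minimum and maximum of $s$ on the compact set $\{t\in[0,1]:g(t)\le\theta\}$, which contains $r$. If $a=1$, then $s$ is constant and $g\equiv0$, so both sides of the equivalence are false. Otherwise $s$ is strictly increasing, so

$$\mathrm{LB}>s(0)\iff g(0)>\theta,\qquad\qquad \mathrm{UB}<s(1)\iff g(1)>\theta.$$

The bounds are therefore tighter exactly when $\theta<\max\{g(0),g(1)\}$. Since $g$ is convex, $\max\{g(0),g(1)\}=\max_t g(t)=\theta^*$. $\blacksquare$
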